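\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\begin{document}

\title{Nearly optimal connecting networks with cycles for given vertex degree sequence and low-rank flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the flow-weighted average distance over all connected simple graphs with a given degree sequence, with no restriction on the number of cycles. The optimum is shown to equal an explicit quantity $\Phi$ up to an additive error $O(\log(\Phi+2)+I+\beta)$. Here $I$ is the mutual information of the flow, which is at most the logarithm of the rank of the flow matrix, and $\beta$ is bounded unless almost all vertices have degree two. A network of this quality is built in expected polynomial time. Thus, for bounded rank and bounded $\beta$, the formula and the algorithm are asymptotically exact as $\Phi$ grows. The same formula gives the minimum diameter and the minimum average distance for a degree sequence, with error $O(\log(\Phi+2)+\beta)$. None of the three error terms can be dropped. Exact optimization is NP-hard even for unit flows: it is NP-complete to decide whether a degree sequence has a realization of diameter at most two.

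\medskip\noindent
\emph{Keywords:} optimal communication network, Wiener index, degree sequence, Moore bound, Kraft inequality.

\noindent
\emph{Math Subject Classification:} 05C07, 05C12, 05C35, 05C80, 68Q17, 90C35.
\end{abstract}

\section{Introduction}

By a \emph{network} we mean a connected simple graph on the \emph{set of terminals} $V=\{1,\dots,n\}$, where $n\ge3$. Let $d=(d_1,\dots,d_n)$, $d_1\ge\dots\ge d_n$, be the degree sequence of some network, and let $\mathcal G(d)$ be the set of all networks in which every terminal $i$ has degree $d_i$. A \emph{flow matrix} is a symmetric non-negative matrix $A=(\mu_{ij})_{i,j=1}^n$, normalized so that its entries, including the diagonal ones, sum to one. The \emph{optimal connecting network} (OCN) problem asks for a network $G\in\mathcal G(d)$ of the least cost
\[
C_A(G):=\sum_{i,j=1}^n\mu_{ij}\,d_G(i,j),
\]
where $d_G(i,j)$ is the number of edges in a shortest path between $i$ and $j$.

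Goubko and Kuznetsov \cite{GK} studied this problem for trees. For a flow matrix of rank one whose weights are monotone in degrees, an optimal tree is given by a generalized Huffman algorithm \cite{Goubko}. They bound the cost for a general flow by comparing it with such a rank-one flow. They ask how much is lost in this comparison, and they name the extension to networks with cycles as the main direction for further work. That extension needs a solution of the rank-one problem with cycles. To our knowledge, for general degree sequences none was available, even asymptotically and even for unit flows.

In this article we define an explicit quantity $\Phi=\Phi(d,A)$ and prove that
\begin{equation}\label{eq_main}
\min_{G\in\mathcal G(d)}C_A(G)=\Phi+O\bigl(\log(\Phi+2)+I(A)+\beta\bigr).
\end{equation}
Here $I(A)\le\log\rank A$ is the mutual information between the origin and the destination of a unit of flow. The parameter $\beta$ is zero if there are no vertices of degree two, and it is bounded if their share is bounded away from one. No monotonicity of weights and no bound on degrees is assumed. Logarithms are binary, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

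The quantity $\Phi$ describes the following way to route flows. A unit of flow climbs a tree towards vertices of high degree, crosses a random-like \emph{core} made of such vertices, and descends to its destination. The best size of the core depends on the degrees, on the number of cycles available, and on the loads of the two terminals. We show that no network is much better on average (Section \ref{sec_lb}), and that one network can contain cores of all useful sizes at once (Section \ref{sec_ub}). For unit flows this gives an extension of the Moore bound to degree sequences, together with a construction that nearly attains it (Corollary \ref{cor_diam}).

Section \ref{sec_np} shows that the exact problem is NP-hard already for unit flows. In Section \ref{sec_examples} we evaluate $\Phi$ for several families of degree sequences and show that each error term in (\ref{eq_main}) is needed.

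\section{Literature}

\subsection{Wiener index}

For unit flows the cost is proportional to the Wiener index. Among trees with a given degree sequence it is minimized by the \emph{greedy tree}, in which vertices are placed in breadth-first order by decreasing degree \cite{Wang,Zhang}. The generalized Huffman tree \cite{Goubko} extends this result to monotone vertex weights.

For networks with cycles, Vila-Mi\~nana and Radicchi \cite{VR} review the exact results, which concern a single cycle. They propose a heuristic that grows a greedy tree and pairs the remaining half-edges at random, and they evaluate it numerically. Our construction also combines a greedy tree with random pairings, but it closes cycles at selected intermediate depths.

\subsection{Degree--diameter problem}

The Moore bound says that a network of maximum degree $q+1\ge3$ has diameter at least $\log_qn-O(1)$. See \cite{MS} for a survey and \cite{Cerf} for the average distance. For fixed degree, Bollob\'as and Fernandez de la Vega \cite{BF} showed that random regular graphs exceed this bound by $O(\log\log n)$. For fixed diameter and growing degree, the Moore bound on the order was recently shown to be asymptotically attainable \cite{CK}. In these results only the maximum degree is prescribed. Alon, Hoory and Linial \cite{AHL} treat irregular graphs by weighting non-backtracking walks, but their bound concerns girth.

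Corollary \ref{cor_diam} has the same order of accuracy as \cite{BF} and holds for all degree sequences with bounded $\beta$. Lemma \ref{lem_core} adapts the exploration argument of \cite{BF}. For irregular sequences a uniformly random pairing \cite{HHM,HHZ} can be far from optimal, as Section \ref{sec_examples} shows.

\subsection{Demand-aware networks}

Avin, Mondal and Schmid \cite{AMS} minimize $C_A$ under a common upper bound on degrees. They prove a lower bound in terms of conditional entropy and match it up to a constant factor for sparse flows, when the degree is sufficiently large. Figiel, Korhonen, Olver and Schmid \cite{FKOS} prove NP-hardness for general flows. They also obtain an approximation factor close to two for large degrees when auxiliary vertices may be added. The use of coding inequalities in Section \ref{sec_lb} follows this line of work. We keep every individual degree, add no vertices, and obtain an additive guarantee.

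\subsection{Hard realization problems}

Colbourn, Phelps and R\"odl \cite{CPR} showed that it is NP-complete to recognize the multisets of block sizes of pairwise balanced designs. Erd\H os and Mikl\'os \cite{EM} proved NP-completeness of realizing prescribed numbers of vertices at distances one and two from each vertex. Our reduction in Section \ref{sec_np} also goes through designs, but its output is an ordinary degree sequence.

\section{Levels and ideal distances}\label{sec_def}

Let $\ell$, $n_2$ and $b$ be the numbers of vertices of degree one, two, and at least three. The vertices $1,\dots,b$ are called \emph{branching}. Every network in $\mathcal G(d)$ has $c:=\frac12\sum_id_i-n+1$ independent cycles. Put
\begin{equation}\label{eq_P}
P:=\ell+2c=2+\sum_{i\le b}(d_i-2),\qquad \beta:=n_2/P.
\end{equation}
Since $P\ge\max(\ell,b)\ge(n-n_2)/2$, we have $\beta\le2/\varepsilon$ whenever $n_2\le(1-\varepsilon)n$.

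Let $q_i:=d_i-1$ for $i\le b$, and $q_i:=2$ for all integers $i>b$. Let $F(k):=q_1+\dots+q_k$, interpolated linearly between integers. The function $F$ is increasing and concave, and $F(0)=0$. Hence $F(\alpha x)\le\alpha F(x)$ for $\alpha\ge1$, and $F(\alpha x)\ge\alpha F(x)$ for $0\le\alpha\le1$. The sum of $d_v-1$ over any $k$ vertices is at most $F(k)$.

\begin{definition}
Let $N_0:=1$ and $N_{t+1}:=F(N_t)$. The \emph{level} of a number $k\ge1$ is $h(k):=\max\{t:N_t\le k\}$. Put
\[
\kappa_t:=q_{N_t},\qquad L_t:=\frac{\log N_t}{\log\kappa_t},\qquad g:=h(c+1).
\]
\end{definition}

Informally, $h(k)$ is the depth of vertex $k$ in the greedy tree, $L_t$ is the Moore bound for a core of $N_t$ vertices of degree $\kappa_t+1$, and $g$ is the last level for which there are enough cycles to build a core.

\begin{definition}
The \emph{ideal distance} between levels $a$ and $a'$ is
\begin{equation}\label{eq_Lambda}
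\Lambda(a,a'):=\min_{t=0,\dots,\min(a,a',g)}\bigl[(a-t)+L_t+(a'-t)\bigr].
\end{equation}
\end{definition}

\begin{lemma}\label{lem_basic}
\begin{enumerate}
\item[(a)] The sequence $\kappa_t$ is non-increasing, and $N_{t+1}\ge\kappa_tN_t\ge2N_t$.
\item[(b)] $N_{t+1}\le\kappa_u^2N_t$, where $u=\max(t-1,0)$.
\item[(c)] $L_0=0$ and $L_{t+1}\ge L_t+1$.
\item[(d)] $\Lambda(a,a')\ge\max(a,a')$, and $\Lambda$ is non-decreasing in both arguments.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $q_i$ is non-increasing and at least two. For $t\ge1$ we have
\[
N_{t+1}\le F(N_{t-1})+\kappa_{t-1}N_t=(1+\kappa_{t-1})N_t,
\]
and $N_1=\kappa_0$. This gives (b). Part (c) follows from (a).

By (c), $L_t\ge t$, which gives the inequality in (d). Now let $x\le a$ and $y\le a'$, and let $t$ attain $\Lambda(a,a')$. If $t\le\min(x,y)$, the same $t$ shows that $\Lambda(x,y)\le\Lambda(a,a')$. Otherwise we may assume that $x\le y$ and $x<t$. Then (c) gives
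\[
\Lambda(x,y)\le y-x+L_x\le y-t+L_t\le\Lambda(a,a').\qedhere
\]
\end{proof}

\begin{definition}
The \emph{load} of terminal $i$ is $\pi_i:=\sum_j\mu_{ij}$. List the terminals by non-increasing load, breaking ties arbitrarily, and let $r_i$ be the position of $i$ in this list. Put $a_i:=h(r_i)$, $\Lambda_{ij}:=\Lambda(a_i,a_j)$, and
\[
\Phi:=\sum_{i,j}\mu_{ij}\Lambda_{ij},\qquad
I(A):=\sum_{i,j:\,\mu_{ij}>0}\mu_{ij}\log\frac{\mu_{ij}}{\pi_i\pi_j}.
\]
\end{definition}

The loads sum to one, so
\begin{equation}\label{eq_load}
\pi_i\le1/r_i\le1/N_{a_i}.
\end{equation}
The mutual information $I(A)$ is non-negative, and it vanishes exactly when $A$ has rank one.

\begin{lemma}\label{lem_rank}
$I(A)\le\log\rank A$.
\end{lemma}

\begin{proof}
Discard the terminals of zero load. The symmetric matrix with entries $\mu_{ij}/\sqrt{\pi_i\pi_j}$ is similar to a stochastic matrix, so its eigenvalues lie in $[-1,1]$. The sum of their squares is $\sum_{i,j}\mu_{ij}^2/(\pi_i\pi_j)$, and it is at most $\rank A$. By Jensen's inequality, $I(A)$ is at most the logarithm of this sum.
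\end{proof}

\section{Lower bound of optimal connecting network cost}\label{sec_lb}

Fix a network $G\in\mathcal G(d)$. We first equip $G$ with a function that behaves like the depth in a greedy tree. Then we count shortest paths according to the least depth they reach.

\begin{lemma}\label{lem_depth}
There is a function $\lambda:V\to\{0,1,2,\dots\}$ with the following properties.
\begin{enumerate}
\item[(a)] Its values at adjacent vertices differ by at most one.
\item[(b)] $\lambda(v)\le a_v$ and $d_v-1\le\kappa_{\lambda(v)}$ for every vertex $v$.
\item[(c)] The number $M_t$ of vertices with $\lambda(v)=t$ is at most $6(t+1)N_{t+1}$.
\item[(d)] For every integer $s\ge0$, the sum of $\pi_i\pi_j$ over the ordered pairs joined by a path on which $\lambda>g+s$ is at most $2^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $s\ge0$ there is a set $Y_s$ of at most $c+2^s$ vertices such that every component of $G-Y_s$ has load at most $2^{-s}$. To find it, take a rooted spanning tree and put into $Y_s$ one end of each of the $c$ other edges. Then, while the remaining tree has load above $2^{-s}$, take a deepest vertex whose subtree has load above $2^{-s}$, put it into $Y_s$, and discard its subtree. This is done fewer than $2^s$ times.

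Let
\[
U_t:=\{v:h(v)=t\}\cup\{v:a_v=t\}\cup Y_{t-g},
\]
where the last set is omitted for $t<g$. Each of the first two sets has fewer than $N_{t+1}$ elements. Also $c<N_{g+1}$ and $2^t\le N_t$. Hence $|U_t|\le4N_{t+1}$. Define
\[
\lambda(v):=\min_{t\ge0}\bigl[t+d_G(v,U_t)\bigr].
\]

Property (a) and the inequality $\lambda(v)\le a_v$ are immediate. Since $\lambda(v)\le h(v)$, we have $v\ge N_{\lambda(v)}$, so $d_v-1\le q_v\le\kappa_{\lambda(v)}$. This proves (b).

A vertex with $\lambda=t$ either belongs to $U_t$ or has a neighbor with $\lambda=t-1$. Therefore at most $F(M_t)+|U_t|$ edges lead from vertices with $\lambda=t$ to vertices with $\lambda=t+1$, and
\[
M_{t+1}\le F(M_t)+|U_t|+|U_{t+1}|\le F(M_t)+6N_{t+2}.
\]
As $M_0\le4N_1$, property (c) follows by induction from the concavity of $F$.

A path on which $\lambda>g+s$ avoids $Y_s$, so its ends lie in one component of $G-Y_s$. The squared loads of these components sum to at most $2^{-s}$, which proves (d).
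\end{proof}

\begin{lemma}\label{lem_paths}
Let $u=\max(t-1,0)$. The number of paths $v_0,\dots,v_m$ in $G$ with $\lambda(v_0)=x$, $\lambda(v_m)=y$ and $\min_k\lambda(v_k)=t$ is at most
\[
6(t+1)(m+1)\,N_xN_y\,\kappa_u^{\,m+7-(x+y-2u+L_u)}.
\]
\end{lemma}

\begin{proof}
Such paths exist only if $t\le\min(x,y)$ and $m\ge x+y-2t$. Choose a position $p$ with $\lambda(v_p)=t$, the vertex $v_p$, and its neighbors on the path. There are at most $(m+1)M_t\kappa_t^3$ choices, because $(\kappa_t+1)\kappa_t\le\kappa_t^3$. Then extend the path outwards in both directions. At a vertex $v_k$ with $k\ne p$ there are at most $\kappa_{\lambda(v_k)}$ continuations. We include this factor for the two ends as well, which only increases the bound.

By Lemma \ref{lem_depth}(a), the values of $\lambda$ at the first $x-t$ positions are at least $x,x-1,\dots,t+1$. These positions contribute at most $\kappa_x\cdots\kappa_{t+1}\le N_x/N_t$, by Lemma \ref{lem_basic}(a). Likewise, the last $y-t$ positions contribute at most $N_y/N_t$. The two groups lie on different sides of $p$. Each of the other $m-x-y+2t$ positions different from $p$ contributes at most $\kappa_t$. By Lemma \ref{lem_depth}(c), the number of paths is at most
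\[
6(t+1)(m+1)\,N_xN_y\,\frac{N_{t+1}}{N_t^2}\,\kappa_t^{\,m-x-y+2t+3}.
\]
It remains to use $\kappa_t\le\kappa_u$, $N_{t+1}/N_t\le\kappa_u^2$, $N_t\ge N_u=\kappa_u^{L_u}$, and $t\le u+1$.
\end{proof}

The next inequality plays the role that the Kraft inequality plays for prefix codes.

\begin{lemma}\label{lem_kraft}
There is an absolute constant $K$ such that every $G\in\mathcal G(d)$ satisfies
\[
\sum_{i,j}\pi_i\pi_j\,\frac{2^{(\Lambda_{ij}-d_G(i,j))/8}}{(\Lambda_{ij}+1)^9}\le K.
\]
\end{lemma}

\begin{proof}
Call $\pi_i\pi_j$ the \emph{weight} of the ordered pair $(i,j)$. Fix levels $a,a'$ and an integer $s\ge1$, and write $\Lambda=\Lambda(a,a')$. We estimate the total weight of the pairs with
\begin{equation}\label{eq_short}
a_i=a,\qquad a_j=a',\qquad d_G(i,j)\le\Lambda-4s-7.
\end{equation}
For each such pair fix a shortest path, and define $x,y,t,m,u$ as in Lemma \ref{lem_paths}.

By (\ref{eq_load}) and Lemma \ref{lem_depth}(c), the pairs with $x<a-s$ have weight at most
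\[
\sum_{x<a-s}M_x/N_a\le12a\,2^{-s}.
\]
In the same way, the pairs with $y<a'-s$ have weight at most $12a'2^{-s}$. By Lemma \ref{lem_depth}(d), the pairs with $t>g+s$ have weight at most $2^{-s}$.

For any remaining pair we have $u\le\min(a,a',g+s)$. The value $u'=\min(u,g)$ is admissible in (\ref{eq_Lambda}), and $u-u'\le s$. Lemma \ref{lem_basic}(c) gives
\[
x+y-2u+L_u\ge a+a'-2s-2u'+L_{u'}-(u-u')\ge\Lambda-3s.
\]
So the exponent in Lemma \ref{lem_paths} is at most $-s$. Since $x\le a$ and $y\le a'$, each pair has weight at most $1/(N_xN_y)$. Thus the pairs with given $x,y,t,m$ have weight at most $6(t+1)(m+1)2^{-s}$. All four parameters, as well as $a$ and $a'$, lie in $[0,\Lambda]$. Altogether, the pairs satisfying (\ref{eq_short}) have weight $O((\Lambda+1)^62^{-s})$.

Grouping the pairs by the value of $\Lambda-d_G(i,j)$, we obtain
\begin{multline*}
\sum_{a_i=a,\ a_j=a'}\pi_i\pi_j\,2^{(\Lambda-d_G(i,j))/8}\\
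\le2^{11/8}+\sum_{s\ge1}2^{(4s+11)/8}\,O\bigl((\Lambda+1)^62^{-s}\bigr)=O\bigl((\Lambda+1)^6\bigr).
\end{multline*}
Divide by $(\Lambda+1)^9$ and sum over $a,a'$. The sum is bounded, since $\Lambda\ge\max(a,a')$ and $\sum_{k\ge0}(2k+1)/(k+1)^3$ converges.
\end{proof}

\begin{theorem}\label{thm_lb}
For every flow matrix $A$ and every network $G\in\mathcal G(d)$,
\[
C_A(G)\ge\Phi-8I(A)-O(\log(\Phi+2)).
\]
\end{theorem}

\begin{proof}
Let $w_{ij}$ be the summand in Lemma \ref{lem_kraft}. By Jensen's inequality,
\[
\log K\ge\sum_{\mu_{ij}>0}\mu_{ij}\log\frac{w_{ij}}{\mu_{ij}}
=\frac{\Phi-C_A(G)}8-I(A)-9\sum_{i,j}\mu_{ij}\log(\Lambda_{ij}+1).
\]
By concavity, the last sum is at most $\log(\Phi+1)$.
\end{proof}

\section{Construction of a nearly optimal network}\label{sec_ub}

We grow a rooted tree, called the \emph{backbone}, at almost the speed of the greedy tree. At each depth a small share of its capacity is given to heavily loaded terminals and to the entrances of a core. Vertices with odd indices provide the growth, and vertices with even indices supply the cores.

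Cores are assembled from cells. A \emph{$(q,R)$-cell} is a complete rooted $q$-ary tree with $R$ layers of vertices, in which every vertex of the last layer carries $q$ half-edges. It has $q^R$ half-edges and fewer than $q^R$ vertices. When its root is joined to the backbone and its half-edges are paired, all its vertices have degree $q+1$. Lemma \ref{lem_core} in the Appendix links $S$ cells so that their roots are pairwise within distance $\log_qS+38R$, provided that $q^R\ge16\ln S+56$.

Places for new backbone vertices are called \emph{ports}. There is one artificial port of depth $0$, reserved for the root. A vertex $v$ \emph{placed} at a port of depth $p$ joins the backbone at depth $p$, and $d_v-1$ of its half-edges become ports of depth $p+1$. Vertices of cells do not belong to the backbone and create no ports. Put
\begin{gather*}
H:=\min\{p:4N_p>b\},\qquad R_p:=5+\lceil\log(p+2)\rceil,\\
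s_p:=\lceil10\log(p+2)\rceil,\qquad\bar p:=p-s_p.
\end{gather*}
For $p\ge60$ the number $\bar p$ is non-negative and non-decreasing in $p$. The procedure is shown in Listing \ref{lst_backbone}.

\begin{algorithm}[!ht]
\floatname{algorithm}{Listing}
\caption{Build the backbone and the cores}\label{lst_backbone}
\begin{algorithmic}[1]
\For{$p=0$ to $H-1$}
\If{$60\le p\le g$ and $L_p\le2p$}
\For{each backbone vertex of depth $\bar p$ with a port of depth $p$ below it}
\State Make a $(\kappa_p,R_p)$-cell of unused vertices with even indices $\le N_p$
\State Attach the root of this cell to one such port\label{line_cell}
\EndFor
\State Link the new cells by Lemma \ref{lem_core}
\EndIf
\If{$p\ge60$}
\State Place each unused vertex $i$ with $a_i\le\bar p$ at a vacant port of depth $p$\label{line_heavy}
\EndIf
\While{there is a vacant port of depth $p$}
\State Place at this port the unused vertex with the least odd index\label{line_odd}
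\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_backbone}
All steps of Listing \ref{lst_backbone} can be carried out. It leaves more than $b/48$ ports of depth $H$, uses at most $P/4$ vertices of degree one, and adds at most $c/2$ edges when linking cells.
\end{lemma}

\begin{proof}
Let $x_p$ be the number of ports, occupied or not, of depth at most $p$. Put $\delta_p:=(p+2)^{-8}$. We prove by induction on $p\le H$ that the stages before $p$ can be carried out, that at least $x_p/3$ ports have depth exactly $p$, and that
\begin{equation}\label{eq_growth}
\frac{N_p}2\prod_{k<p}(1-\delta_k)\le x_p\le2N_p-1.
\end{equation}
The product is at least $1/2$, so (\ref{eq_growth}) implies $x_p\ge N_p/4$. For $p=0$ we have $x_0=1$. Assume the claims up to some $p<H$, and recall that then $4N_p\le b$.

\emph{There are enough ports.} Let $y_p$ be the number of ports required at lines \ref{line_cell} and \ref{line_heavy} in stages $0,\dots,p$. It is zero for $p<60$. For $p\ge60$, each of these stages creates fewer than $2N_{\bar p}$ cells. The total number of vertices placed at line \ref{line_heavy} is less than
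\begin{equation}\label{eq_heavy}
N_{\bar p+1}\le2^{1-s_p}N_p\le N_p/50.
\end{equation}
Hence $y_p\le(2p+2)2^{-s_p}N_p\le\delta_px_p<x_p/3$.

\emph{There are enough vertices for cells.} Suppose that stage $p$ creates $S_p$ cells. By Lemma \ref{lem_basic}(a),
\begin{equation}\label{eq_cells}
S_p\kappa_p^{R_p}\le2N_{\bar p}\kappa_p^{R_p}\le2N_{\bar p+R_p}\le2^{1+R_p-s_p}N_p\le N_p/100.
\end{equation}
So the cells of stages $0,\dots,p$ need at most $N_p/50$ vertices. Together with (\ref{eq_heavy}), this is less than the number of even indices up to $N_p$. The vertices with these indices have degree at least $\kappa_p+1$, since $N_p\le b$.

\emph{Lemma \ref{lem_core} applies.} From $S_p\le N_p$ and $L_p\le2p$ we get $\ln S_p\le2p\ln\kappa_p\le p\kappa_p$. Therefore
\[
\kappa_p^{R_p}\ge16(p+2)\kappa_p\ge16\ln S_p+56.
\]

\emph{The growth continues.} At most $x_p$ vertices are placed in stages $0,\dots,p$, and cells contain no odd indices. So line \ref{line_odd} needs only indices below $2x_p<b$, which belong to branching vertices. This line is executed $k=x_p-y_p$ times in these stages, after which the backbone contains $1,3,\dots,2k-1$. Consequently,
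\[
x_{p+1}\ge q_1+q_3+\dots+q_{2k-1}\ge\tfrac12F(2k)\ge\tfrac12(1-\delta_p)F(2x_p).
\]
By concavity this gives the lower bound in (\ref{eq_growth}) for $p+1$. It also gives $x_{p+1}\ge\frac32x_p$, so at least $x_{p+1}/3$ ports have depth $p+1$. Finally,
\[
x_{p+1}\le1+F(2N_p-1)\le F(2N_p)-1\le2N_{p+1}-1.
\]
The induction is complete.

The number of ports of depth $H$ is at least $N_H/12>b/48$. Vertices of degree one are used only at line \ref{line_heavy}. If there are any, their number is at most $N_{H-1}/50\le b/200\le P/4$. If $c=0$, then $g=0$ and no cells are made. Otherwise (\ref{eq_cells}) bounds the number of linking edges by $N_g/100\le(c+1)/100\le c/2$.
\end{proof}

Let $\Gamma_0$ be the graph built by Listing \ref{lst_backbone}, with self-loops and repeated edges removed. If $H=0$, let $\Gamma_0$ consist of vertex $1$, regarded as a backbone vertex of depth $0$.

\begin{lemma}\label{lem_rest}
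The graph $\Gamma_0$ extends to a network $\Gamma$ on $V$ in which every vertex $v$ has degree at most $d_v$ and is within distance $O(1+\beta)$ of $\Gamma_0$.
\end{lemma}

\begin{proof}
A vertex $v$ of current degree $k$ has $d_v-k$ \emph{free} half-edges. We attach first the unused branching vertices, then those of degree two, and then those of degree one. In one \emph{round}, every half-edge that is free at the start of the round receives a new vertex, as long as vertices of the current kind remain.

Initially there are more than $b/48$ free half-edges. A full round of branching vertices at least doubles their number. So all branching vertices are attached in six rounds.

Let $W$ be the vertex set at this moment, let $\ell'\le P/4$ be the number of its vertices with $d_v=1$, and let $c'\le c/2$ be the number of independent cycles. By (\ref{eq_P}), the number of free half-edges is
\[
\sum_{v\in W}d_v-2(|W|-1+c')=P-\ell'-2c'=(\ell-\ell')+2(c-c').
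\]
This is at least $P/4$, because $2c'\le c\le P/2$. Attaching a vertex of degree two does not change it, so these vertices take at most $\lceil4\beta\rceil$ rounds. It is also at least $\ell-\ell'$, so the remaining vertices of degree one take one round.
\end{proof}

\begin{theorem}\label{thm_ub}
A randomized algorithm with expected polynomial running time builds a network $G\in\mathcal G(d)$ such that, for all terminals $i$ and $j$,
\[
d_G(i,j)\le\Lambda_{ij}+O\bigl(\log(\Lambda_{ij}+2)+\beta\bigr).
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem_complete} in the Appendix turns $\Gamma$ into a network $G\in\mathcal G(d)$ and increases no distance by more than three. So it suffices to estimate distances in $\Gamma$.

First let $u,v$ be backbone vertices of the same depth $p\le g$. We claim that
\begin{equation}\label{eq_same}
d_\Gamma(u,v)\le L_p+O(\log(p+2)).
\end{equation}
If $p<60$ or $L_p>2p$, use the walk of length $2p$ through the root. Otherwise cells were made at stage $p$. The ancestor of $u$ at depth $\bar p$ had a port of depth $p$ below it, namely the one that $u$ occupies. So $u$ is within distance $2s_p$ of the root of a cell of stage $p$, and so is $v$. The two roots are within distance $\log_{\kappa_p}S_p+38R_p\le L_p+38R_p$. This proves (\ref{eq_same}).

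Next let $u,v$ be backbone vertices of depths $x,y$, and let $t$ attain $\Lambda(x,y)$. Applying (\ref{eq_same}) to their ancestors of depth $t$, we obtain
\begin{equation}\label{eq_any}
d_\Gamma(u,v)\le\Lambda(x,y)+O\bigl(\log(\min(x,y)+2)\bigr).
\end{equation}

Finally, consider any terminal $i$. Let $p$ be the stage at which it is used, with $p=H$ if it is not used in Listing \ref{lst_backbone}. It was not placed at line \ref{line_heavy} of the previous stage, so $p\le60$ or $a_i>p-1-s_{p-1}$. In both cases $p\le a_i+O(\log(a_i+2))$. By the construction and Lemma \ref{lem_rest}, terminal $i$ is within distance $R_p+O(1+\beta)$ of a backbone vertex of depth at most $p$. Moving to an ancestor if necessary, we find a backbone vertex of depth at most $a_i$ within distance $O(\log(a_i+2)+\beta)$ of $i$.

Do the same for $j$, and apply (\ref{eq_any}) and Lemma \ref{lem_basic}(d). This gives the stated bound. Lemma \ref{lem_core} takes expected polynomial time, and all other steps are deterministic and polynomial.
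\end{proof}

\begin{note}
The construction depends on $A$ only through the order of the loads. One network therefore serves all flow matrices with the same order of loads.
\end{note}

\begin{theorem}\label{thm_main}
For every degree sequence $d$ of a network and every flow matrix $A$, the optimal cost $C^*:=\min_{G\in\mathcal G(d)}C_A(G)$ satisfies (\ref{eq_main}). The network $G$ of Theorem \ref{thm_ub} satisfies
\[
C_A(G)\le C^*+O\bigl(\log(C^*+2)+I(A)+\beta\bigr).
\]
In both statements $I(A)$ may be replaced with $\log\rank A$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_ub} and the concavity of the logarithm,
\[
C_A(G)\le\Phi+O(\log(\Phi+2)+\beta).
\]
Together with Theorem \ref{thm_lb} this proves (\ref{eq_main}). Theorem \ref{thm_lb} also gives $\Phi=O(C^*+I(A)+1)$, so $\log(\Phi+2)=O(\log(C^*+2)+I(A))$. The second statement follows, and the last one is Lemma \ref{lem_rank}.
\end{proof}

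\begin{corollary}\label{cor_diam}
Let
\begin{equation}\label{eq_star}
\Lambda^*:=\min_{t:\ N_t\le\min(n,\,c+1)}\left[2\bigl(h(n)-t\bigr)+\frac{\log N_t}{\log\kappa_t}\right].
\end{equation}
Every network in $\mathcal G(d)$ has average distance at least $\Lambda^*-O(\log(\Lambda^*+2))$. Some network in $\mathcal G(d)$ has diameter at most $\Lambda^*+O(\log(\Lambda^*+2)+\beta)$. Hence the minimum average distance and the minimum diameter both lie between these bounds.
\end{corollary}

\begin{proof}
Take $\mu_{ij}=1/n^2$ and $r_i=i$, so that $I(A)=0$. We have $\Lambda^*=\Lambda(h(n),h(n))$. By (\ref{eq_Lambda}) and Lemma \ref{lem_basic}(d),
\[
\Lambda^*-\bigl(h(n)-h(i)\bigr)-\bigl(h(n)-h(j)\bigr)\le\Lambda_{ij}\le\Lambda^*.
\]
For $s\ge1$, at most $2^{1-s}n$ terminals have $h(i)\le h(n)-s$. So the mean of $h(n)-h(i)$ is at most two, and $\Lambda^*-4\le\Phi\le\Lambda^*$. Now apply Theorems \ref{thm_lb} and \ref{thm_ub}.
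\end{proof}

\section{Complexity of the exact problem}\label{sec_np}

For trees and unit flows the greedy algorithm is exact. With cycles no polynomial algorithm is exact, unless P${}={}$NP.

\begin{theorem}\label{thm_np}
It is NP-complete to decide whether a degree sequence is realized by a simple graph of diameter at most two. Minimizing the Wiener index over $\mathcal G(d)$ is NP-hard.
\end{theorem}

\begin{proof}
Membership in NP is clear. We reduce from \textsc{3-Partition}, which is strongly NP-complete \cite{GJ}. The input consists of positive integers $B,w_1,\dots,w_{3k}$ with $B/4<w_j<B/2$ and $\sum_jw_j=kB$. The question is whether the $w_j$ can be split into $k$ triples of sum $B$.

The vertices will be \emph{points} and \emph{blocks}. There are $k$ \emph{special} points of value $B$ and, for every $j$, there are $w_j+1$ \emph{ordinary} points of value $w_j$. The number of points is $v=k(B+4)$. A point of value $w$ gets degree $v-1-w>0$.

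For every $j$ there is a \emph{large} block of value $w_j$ and size $w_j+2$. In addition, there are $\binom v2-\sum_j\binom{w_j+2}2$ blocks of size two. This number is non-negative, since $\sum_j(w_j+1)\le v-1$ and $w_j+2\le v$. Let $M$ be the number of all blocks. A block of size $z$ gets degree $M-1+z$. The length of the resulting sequence is polynomial in $k$ and $B$.

The sum of the block sizes and the sum of the point degrees are both equal to $v(v-1)-\sum_jw_j(w_j+2)$. So, in any realization, the number of edges among blocks exceeds the number of edges among points by $\binom M2$. Hence the blocks form a clique, the points form an independent set, and a block of size $z$ is adjacent to exactly $z$ points. In particular, every realization is connected.

The diameter is at most two if and only if every two points are adjacent to a common block. The numbers $\binom z2$ sum to $\binom v2$ over the blocks, so in this case the common block is unique. Then, for a point of value $w$, the sum of $z-1$ over its blocks is $v-1$. Subtracting its degree, we see that the sum of $z-2$ over its blocks is $w$. In other words, the values of its large blocks sum to $w$.

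It follows that an ordinary point has exactly one large block, of its own value. A special point has exactly three, with values summing to $B$. If a value $w$ occurs $\nu$ times in the input, the blocks of this value have $\nu(w+2)$ edges to points. Ordinary points take $\nu(w+1)$ of them, so special points take exactly $\nu$. Thus the triples at the special points form a solution of \textsc{3-Partition}.

Conversely, given a solution, assign a different special point to every triple. Join the $j$-th large block to its $w_j+1$ ordinary points and to the special point of its triple. Cover every remaining pair of points by its own block of size two. Every pair is now covered exactly once, and the same count shows that all degrees are as prescribed.

Realizability can be tested in polynomial time \cite{Hakimi}. If the sequence has no realization, we replace it with the negative instance $(2,2,1,1)$, so that $\mathcal G(d)$ is always non-empty. The Wiener index of a network in $\mathcal G(d)$ is at least $n(n-1)-\frac12\sum_id_i$, with equality exactly when the diameter is at most two. This proves the second statement.
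\end{proof}

\section{Examples}\label{sec_examples}

\subsection{Trees and regular networks}

For trees $g=0$, so $\Phi=2\sum_i\pi_ih(r_i)$. If all degrees equal $q+1\ge3$, then $N_t=q^t$ and $L_t=t$ for $t\le h(n)$, while $g\ge h(n)-1$. Therefore
\[
\Phi=\sum_{i,j}\mu_{ij}\log_q\max(r_i,r_j)+O(1).
\]
So a pair of terminals pays the sum of its two levels in a tree, and only the larger of them in a regular network.

\subsection{Heavy-tailed degrees}

In this subsection $d_n\ge3$, and constants may depend on the family of sequences. Put $z_t:=\log(n/N_t)$. This quantity decreases by at least one with each level.

Consider a \emph{power law} with exponent $\tau>2$, that is, $d_k=\Theta((n/k)^\gamma)$ with $\gamma=1/(\tau-1)$. Then $F(k)=\Theta(n^\gamma k^{1-\gamma})$ for $k\le n$. Hence $z_t=(1-\gamma)^t\log n+O(1)$ for $t\le h(n)+1$, and $h(n)=\log\log n/\log\frac1{1-\gamma}+O(1)$. For $1\le t\le h(n)$ we have $L_t=\Omega((1-\gamma)^{-t})$, so $L_t\ge2t-O(1)$. By Corollary \ref{cor_diam}, the minimum diameter and the minimum average distance are
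\[
\frac{2\log\log n}{\log\frac{\tau-1}{\tau-2}}+O(\log\log\log n).
\]
For comparison, typical distances under a random pairing with independent power-law degrees are of order $\log n$ for $\tau>3$ \cite{HHM}, and about $2\log\log n/|\log(\tau-2)|$ for $2<\tau<3$ \cite{HHZ}. The choice $t=0$ in (\ref{eq_star}) is optimal up to $O(1)$, so cycles do not affect the leading term. This agrees with the experiments in \cite{VR}, where the fully greedy variant of the heuristic performs best.

Now consider the \emph{log-normal} profile $d_k=\Theta(2^{\sqrt{\log(n/k)}})$. Here $F(k)=\Theta(kd_k)$, so $z_{t+1}=z_t-\sqrt{z_t}+O(1)$ and $h(n)-t=2\sqrt{z_t}+o(\sqrt{\log n})$. The expression in (\ref{eq_star}) becomes
\[
4\sqrt{z_t}+\frac{\log n-z_t}{\sqrt{z_t}+O(1)}+o(\sqrt{\log n}).
\]
Its minimum is $(2\sqrt3+o(1))\sqrt{\log n}$, attained for a core of $n^{2/3+o(1)}$ vertices. The choice $t=0$ gives $(4+o(1))\sqrt{\log n}$. In this case a core of intermediate size improves the leading term.

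\subsection{Necessity of the error terms}

\emph{The term $\log(\Phi+2)$.} Take unit flows, $3n/4$ vertices of degree three and $n/4$ vertices of degree one. Then $I(A)=\beta=0$ and $\Phi=\log n+O(1)$. In any $G\in\mathcal G(d)$, extend a directed edge forwards and backwards by independent non-backtracking random walks, stopped at pendent vertices. A given path of length $m$ between pendent vertices that contains this edge appears with probability $2^{1-m}$. Summing over the $5n/2$ directed edges, we get
\[
\sum_{i\ne j\text{ pendent}}d_G(i,j)\,2^{1-d_G(i,j)}\le5n/2.
\]
So the share of pendent pairs within distance $D\ge1$ is $O(2^D/(Dn))$. These shares sum to $O(1)$ over the integers $D\le\log(n\log n)$. Hence the mean distance of pendent pairs is at least $\log n+\log\log n-O(1)$. The share of the other pairs within distance $D$ is $O(2^D/n)$, so their mean distance is at least $\log n-O(1)$. Therefore
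\[
C^*\ge\Phi+\tfrac1{16}\log\Phi-O(1).
\]

\emph{The term $I(A)$.} Let all degrees equal three. Split the terminals into $r\ge2$ groups of even size $k\ge4$, with equal entries of $A$ inside the groups and zero entries between them. Then $I(A)=\log\rank A=\log r$ and $\Phi=\log n+O(1)$. By Corollary \ref{cor_diam}, each group carries a network of diameter $\log k+O(\log\log k)$ with two vertices of degree two and all others of degree three. Joining the groups in a ring through these two vertices gives
\[
C^*\le\Phi-I(A)+O(\log\log k).
\]
So block-diagonal flows are, up to a constant factor in this term, the worst flows of a given rank for the estimate $\Phi$.

\emph{The term $\beta$.} If all degrees equal two, the network is a cycle. For unit flows $\beta=n/2$ and $\Phi=O(\log n)$, while $C^*=n/4+O(1)$.

\section{Conclusion}

For flows of bounded rank and degree sequences with bounded $\beta$, the cost of an optimal connecting network is $\Phi+O(\log(\Phi+2))$, for any number of cycles. A network of this cost can be built efficiently, whereas finding the exact optimum is NP-hard. The leading term remains correct whenever $\Phi\to\infty$ and $I(A)+\beta=o(\Phi)$. For bounded degrees, bounded $\beta$ and equal loads, this includes all flow matrices of rank $n^{o(1)}$.

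Three regimes are not settled by these results. If $I(A)$ is comparable with $\Phi$, the flow can have a cluster structure that the loads do not reveal. If $\beta$ is comparable with $\Phi$, long chains of vertices of degree two can change the leading term. If $\Phi$ is bounded, the additive error hides the answer. The constants in our proofs are also large, so the bounds describe the growth of the optimum and are not meant for small instances.

\begin{thebibliography}{99}

\bibitem{AHL} N.~Alon, S.~Hoory, N.~Linial. The Moore bound for irregular graphs. \emph{Graphs Combin.} 18 (2002), 53--57.

\bibitem{AMS} C.~Avin, K.~Mondal, S.~Schmid. Demand-aware network designs of bounded degree. arXiv:1705.06024, 2017.

\bibitem{BF} B.~Bollob\'as, W.~Fernandez de la Vega. The diameter of random regular graphs. \emph{Combinatorica} 2 (1982), 125--134.

\bibitem{CK} W.~Cames van Batenburg, S.~Korsky. Asymptotically attaining the Moore bound. arXiv:2608.03965, 2026.

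\bibitem{Cerf} V.~G.~Cerf, D.~D.~Cowan, R.~C.~Mullin, R.~G.~Stanton. A lower bound on the average shortest path length in regular graphs. \emph{Networks} 4 (1974), 335--342.

\bibitem{CPR} C.~J.~Colbourn, K.~T.~Phelps, V.~R\"odl. Block sizes in pairwise balanced designs. \emph{Canad. Math. Bull.} 27 (1984), 375--380.

\bibitem{EM} P.~L.~Erd\H os, I.~Mikl\'os. Not all simple looking degree sequence problems are easy. arXiv:1606.00730, 2016.

\bibitem{FKOS} A.~Figiel, J.~H.~Korhonen, N.~Olver, S.~Schmid. Demand-aware network design with Steiner nodes and a connection to virtual network embedding. arXiv:2308.10579, 2023.

\bibitem{GJ} M.~R.~Garey, D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Goubko} M.~Goubko. Minimizing Wiener index for vertex-weighted trees with given weight and degree sequences. \emph{MATCH Commun. Math. Comput. Chem.} 75 (2016), 3--27.

\bibitem{GK} M.~Goubko, A.~Kuznetsov. Lower bound for the cost of connecting tree with given vertex degree sequence. arXiv:1808.06199, 2018.

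\bibitem{Hakimi} S.~L.~Hakimi. On realizability of a set of integers as degrees of the vertices of a linear graph.~I. \emph{J. Soc. Indust. Appl. Math.} 10 (1962), 496--506.

\bibitem{HHM} R.~van der Hofstad, G.~Hooghiemstra, P.~Van Mieghem. Distances in random graphs with finite variance degrees. \emph{Random Structures Algorithms} 27 (2005), 76--123.

\bibitem{HHZ} R.~van der Hofstad, G.~Hooghiemstra, D.~Znamenski. Distances in random graphs with finite mean and infinite variance degrees. \emph{Electron. J. Probab.} 12 (2007), 703--766.

\bibitem{MS} M.~Miller, J.~\v Sir\'a\v n. Moore graphs and beyond: a survey of the degree/diameter problem. \emph{Electron. J. Combin.}, Dynamic Survey DS14, 2013.

\bibitem{VR} M.~Vila-Mi\~nana, F.~Radicchi. Efficient generation of networks with minimal average shortest-path distance. arXiv:2608.04131, 2026.

\bibitem{Wang} H.~Wang. The extremal values of the Wiener index of a tree with given degree sequence. \emph{Discrete Appl. Math.} 156 (2008), 2647--2654.

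\bibitem{Zhang} X.-D.~Zhang, Q.-Y.~Xiang, L.-Q.~Xu, R.-Y.~Pan. The Wiener index of trees with given degree sequences. \emph{MATCH Commun. Math. Comput. Chem.} 60 (2008), 623--644.

\end{thebibliography}

\appendix

\section{Linking cells and completing degrees}

This appendix proves the two auxiliary facts used in Section \ref{sec_ub}.

\begin{lemma}\label{lem_core}
Let $q\ge2$, and let $S\ge1$ disjoint $(q,R)$-cells be given, where $Z:=q^R\ge16\ln S+56$. In expected polynomial time one can pair some of their half-edges so that, in the resulting multigraph, any two roots are within distance $\log_qS+38R$.
\end{lemma}

\begin{proof}
If $S<Z^8$, then $S<(Z-1)^9$, and the cells can be linked as the nodes of a $(Z-1)$-ary tree of depth at most nine. A path between two roots visits at most $19$ cells, so its length is at most $38R$.

Let $S\ge Z^8$. Pair all half-edges uniformly at random, adding one dummy half-edge if $SZ$ is odd. Put $T:=\lceil\frac12\log_qS\rceil$, and note that $T\le Z/8$. Fix two cells and mark them. We explore the pairing from both cells at once.

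\emph{The search.} An unpaired half-edge of a marked cell is called \emph{active}. It has an integer label and belongs to one of the two searches. A half-edge with label $r$ has \emph{mass} $q^{-r}$. Initially the half-edges of the two cells have label $0$, so each search has mass $Z$. While some active label is below $T$, take an active half-edge $f$ with the least label $r$ and reveal its partner $f'$.

If $f'$ lies in an unmarked cell, mark that cell. Each of its other half-edges $f''$ joins the search of $f$ with label $r+1+\rho$, where $\rho\le2R-2$ is the distance inside the cell between the vertices that carry $f'$ and $f''$. Otherwise the step is a \emph{collision}. By induction, a half-edge with label $r$ is carried by a vertex within distance $R-1+r$ of the root where its search began.

\emph{Loss of mass.} Consider a non-backtracking random walk that enters a cell through $f'$, counting the edge above the root as an exit. It has $q$ choices at every vertex. It leaves through $f''$ with probability $q^{-1-\rho}$ and through the root edge with probability $1/Z$. So a step without collision replaces the mass of $f$ with $1-1/Z$ times that mass. A collision loses at most twice the mass of $f$, because $f$ has the least active label.

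The total mass never exceeds $2Z$, and new labels are larger than the label being processed. Hence the processed half-edges with any one label have total mass at most $2Z$. The total processed mass is therefore at most $2ZT$, and steps without collision lose at most $2T\le Z/4$ in all.

There are at most $\sum_{r<T}2Zq^r\le2Zq^T$ steps. So the number of marked cells is at most
\[
3Zq^T\le3Z^2\sqrt S\le3S/Z^2.
\]
At each step at most $6S/Z$ possible partners give a collision, while there are at least $SZ/2$ possible partners. Thus the conditional probability of a collision is at most $\eta:=12/Z^2$.

Let $X$ be the sum of the masses of the half-edges $f$ processed at collisions. A step that processes mass $w\le1$ multiplies $e^X$ by a factor with conditional mean at most $1+2\eta w\le e^{2\eta w}$. Since the processed masses sum to at most $2ZT$,
\[
\mathbb E\,e^X\le e^{4\eta ZT}\le e^6.
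\]
So $X\le Z/8$, except with probability at most $e^{6-Z/8}$. In that case the total loss is at most $Z/2$, and each search ends with mass at least $Z/2$.

\emph{The searches meet.} At the end all active labels lie between $T$ and $T+2R-2$. If $X\le Z/8$, each search has at least $Zq^T/2\ge Z\sqrt S/2$ active half-edges. Reveal the partners of those of the first search, one at a time, until a partner belongs to the second search. At least $Z\sqrt S/4$ trials are available, and each succeeds with conditional probability at least $1/(2\sqrt S)$. All of them fail with probability at most $e^{-Z/8}$. After a success the two roots are within distance
\[
2(R-1+T+2R-2)+1\le\log_qS+6R.
\]

The probability that this fails for some pair of cells is at most $\frac12S^2e^{7-Z/8}\le\frac12$. We sample a pairing, check the distances, and repeat if necessary.
\end{proof}

\begin{lemma}\label{lem_complete}
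Let $d$ be the degree sequence of a simple graph, and let $\Gamma$ be a network on $V$ in which every vertex $v$ has degree at most $d_v$. In polynomial time one can find $G\in\mathcal G(d)$ with $d_G(i,j)\le d_\Gamma(i,j)+3$ for all $i,j$.
\end{lemma}

\begin{proof}
Start with any simple graph $G$ with degrees $d$ \cite{Hakimi}. Call an edge \emph{red} if it is in $\Gamma$ but not in $G$, and \emph{blue} if it is in $G$ but not in $\Gamma$. By the condition on degrees, every end of a red edge is an end of a blue edge. For a red edge $zw$ and blue edges $zz'$ and $ww'$, consider two moves.
\begin{enumerate}
\item If $z'\ne w'$ and $z'w'\notin G$, replace $zz',ww'$ with $zw,z'w'$.
\item If $yy'$ is a blue edge disjoint from $\{z,w,z',w'\}$ and $z'y,w'y'\notin G$, replace $zz',ww',yy'$ with $zw,z'y,w'y'$.
\end{enumerate}
Each move keeps $G$ simple, preserves its degrees, and decreases the number of red edges. Apply moves until none is possible.

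Now let $z$ and $y$ be ends of red edges. Choose a red edge $zw$ and blue edges $zz'$, $ww'$, $yy'$. The first move is impossible, so $z'=w'$ or $z'w'\in G$. Hence $d_G(z,w')\le2$ and $d_G(z,w)\le3$. The second move is impossible, so $yy'$ meets $\{z,w,z',w'\}$, or $z'y\in G$, or $w'y'\in G$. In each case $d_G(z,y)\le4$.

Take a shortest path in $\Gamma$. If it has no red edges, it is a path in $G$. Otherwise replace its part from the beginning of the first red edge to the end of the last one with a path of length at most four in $G$. The length grows by at most three. In particular, $G$ is connected.
\end{proof}

\end{document}
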